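# The Exact Remainder in Local Rademacher Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the smallest possible remainder in the local Rademacher error bound for nonnegative classes, for every leading constant and uniformly in the confidence level. The proof rests on an extension of Hoeffding's relative entropy inequality from one function to a class. We also find the optimal complexity coefficient for signed classes. Finally, we give a data-dependent bound which requires no boundedness and, in classification, is computed by two weighted empirical minimizations.

## 1 Introduction

This article asks how much the local Rademacher averages of a class say about its error. Let $\mathcal F$ be a class of functions into $[0,1]$, let $X_1,\dots,X_n$ be independent with law $P$, and put $R_nf=n^{-1}\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are independent random signs. Suppose that, for some $0<r_0\le1$,

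$$\mathbb E\sup_{f\in\mathcal F,\ Pf\le r}|R_nf|\le\sqrt{rr_0}\qquad\text{for all }r\ge r_0.\tag{1}$$

Equivalently, the left side has an upper bound $\psi(r)$ with $\psi(r)/\sqrt r$ non-increasing and $\psi(r_0)=r_0$. Building on [11, 14], Bartlett, Bousquet and Mendelson [2, Theorem 3] showed that for $K>1$, with probability at least $1-e^{-x}$, every $f\in\mathcal F$ satisfies

$$Pf\le\frac K{K-1}P_nf+300Kr_0+\frac{(5+4K)x}n.\tag{2}$$

Their Theorem 4 is the analogue for signed functions with $Pf^2\le BPf$.

The journal version [3, Theorem 3.3] has the coefficient $704K$, or $6K$ if the averages are taken over the star hull. Later work relaxed the variance assumption [9, 10], refined the data-dependent bounds [15], and replaced fixed points by offset processes [13, 18]. The standard proof still combines symmetrization with a Talagrand-type inequality; see [12] for a recent account. To our knowledge, the best remainder in (2) has not been identified.

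We show that it is governed by the rate function

$$J(p,q,m)=\min\big\{\mathrm{kl}(q+v,\ p-2u):\ u,v\ge0,\ u+v=m\big\},$$

where $\mathrm{kl}$ is the one-sided binary relative entropy. If all functions in a class have mean at least $p$ and its Rademacher average is at most $m$, then

$$\mathbb P\Big[\inf_fP_nf\le q\Big]\le e^{-nJ(p,q,m)}.$$

For a single function this is Hoeffding's inequality [7]. The exponent is optimal for all $p,q,m$, and symmetrization followed by concentration cannot reach it. Localizing this inequality, we prove that the best remainder in (2) is

$$(1+o(1))\max\Big\{p-\frac K{K-1}q:\ J\big(p,q,\sqrt{pr_0}\big)\le\frac xn\Big\},$$

uniformly in $K>1$ and $x\ge2$, whenever $nr_0/\log\log n\to\infty$. In particular, the optimal replacement for $300K$ is

$$c_K=\frac{K^2}{K-1}\quad(K\ge2),\qquad c_K=4\quad(1<K\le2).$$

Two further results accompany this one. For signed classes, the optimal coefficient of $r_0$ is $\frac K{K-1}\max(BK,2)$. For data-dependent bounds, we remove the boundedness assumption of [3, 10, 11], the star hull and the fixed point iteration, and again obtain the optimal complexity coefficient. In these two results we do not claim that the confidence term is optimal.

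Section 2 fixes notation, and Section 3 collects properties of $J$. Section 4 contains the exponential inequality behind the main result. Global bounds are derived in Section 5 and local bounds in Section 6.

## 2 Definitions and Notation

Classes are countable and consist of measurable real functions. We write $P_nf=n^{-1}\sum_if(X_i)$, and $\mathbb E_\sigma$ for expectation over the signs alone. An empty supremum of nonnegative quantities is $0$. Throughout, $\kappa=K/(K-1)$ and $a\vee b=\max(a,b)$.

For $a\ge0$ and $b\le1$, put $\mathrm{kl}(a,b)=0$ if $a\ge b$, and otherwise

$$\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_a^b\frac{s-a}{s(1-s)}\,ds.\tag{3}$$

This defines $J(p,q,m)$ for $p,q\in[0,1]$ and $m\ge0$. For $r,y\ge0$, let

$$\rho_K(r,y)=\max\big\{p-\kappa q:\ p,q\in[0,1],\ J(p,q,\sqrt{pr})\le y\big\}.$$

## 3 Properties of the Remainder

The formula $\mathrm{kl}(a,b)=\sup_{t\ge0}[-ta-\log(1-b+be^{-t})]$ shows that $\mathrm{kl}$ is convex and lower semicontinuous. Hence so is $J$, and the maximum defining $\rho_K$ is attained. Also, $J$ is non-increasing in $q$ and in $m$.

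Taking $v=0$ shows that $J=0$ when $p-q\le2m$. By (3), $\mathrm{kl}(a,b)\ge(b-a)^2/(2b)$ for $a<b$. Therefore

$$J(p,q,m)\ge\frac{(p-q-2m)^2}{2p}\qquad\text{when }p-q>2m.\tag{4}$$

**Lemma 1.** *The function $\rho_K$ is non-decreasing in both arguments, and:*

1. *$\rho_K(\lambda r,\lambda y)\le\lambda\rho_K(r,y)$ for $\lambda\ge1$, and $\rho_K(r,y)\ge r$ for $r\le1$.*
2. *$\rho_K(r,y)\le\rho_K(s^2,0)\le c_Ks^2$, where $s=\sqrt r+\sqrt{y/2}$.*
3. *$\rho_K(r,0)=c_Kr$ if $(K\vee2)^2r\le1$.*
4. *$\rho_K(r,y+\varepsilon^3r)\le(1+\varepsilon)^2\rho_K(r,y)$ for $0<\varepsilon\le1$.*

*Proof.* Monotonicity is clear. Since $\sqrt{pr}$ is concave, the set of $(p,q,r,y)$ with $J(p,q,\sqrt{pr})\le y$ is convex. So $\rho_K$ is concave and nonnegative, which gives the scaling inequality. The choice $p=r$, $q=0$ completes part 1.

By (4), every pair $(p,q)$ admissible for $(r,y)$ satisfies $p-q\le2s\sqrt p$, and hence is admissible for $(s^2,0)$. For any pair admissible for $(s^2,0)$, the inequality $2s\sqrt p\le p/K+Ks^2$ gives $p-\kappa q\le K^2s^2/(K-1)$. For $K\le2$ we use $\rho_K\le\rho_2$. This proves part 2.

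For part 3, take $p=L^2r$ and $q=L(L-2)r$, where $L=K\vee2$.

Part 4 follows from part 1 if $y\ge\varepsilon^2r$. Otherwise $y+\varepsilon^3r\le2\varepsilon^2r$, so part 2 bounds the left side by $\rho_K((1+\varepsilon)^2r,0)$, and part 1 applies again. □

## 4 Concentration Results

The next lemma performs symmetrization and concentration in one step. Its proof exchanges Rademacher terms for observed terms one at a time, as in Lindeberg's method. The interpolating quantity is the random playout potential of online learning [6, 16]. Here we estimate its exponential moments.

**Lemma 2.** *Let $\mathcal F$ map into $[0,1]$, with $Pf\ge p$ for all $f\in\mathcal F$. Let $t,\gamma>0$, $\beta=1-e^{-t}$ and $\theta=t\vee2\gamma\beta$. Then*

$$\frac1n\log\mathbb E\exp\Big(-tn\inf_{f\in\mathcal F}P_nf\Big)\le\theta\,\mathbb E\sup_{f\in\mathcal F}R_nf+\gamma(1-\beta p)-1-\log\gamma.$$

*Proof.* By monotone convergence we may assume that $\mathcal F$ is finite. Define

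$$V_i=\mathbb E\Big[\max_f\Big(-t\sum_{j\le i}f(X_j)+\theta\sum_{j>i}\sigma_jf(X_j)\Big)\,\Big|\,X_1,\dots,X_i\Big].$$

Then $V_0=n\theta\,\mathbb E\max_fR_nf$ and $V_n=-tn\min_fP_nf$.

Fix $i$ and condition on $X_1,\dots,X_{i-1}$. For a point $\xi$ and a real number $w$, put

$$U(f)=-t\sum_{j<i}f(X_j)+\theta\sum_{j>i}\sigma_jf(X_j),$$

$$\Delta_\xi(w)=\mathbb E\max_f\big(U(f)+wf(\xi)\big)-\mathbb E\max_fU(f).$$

Since $U$ is independent of $(X_i,\sigma_i)$,

$$V_i-V_{i-1}=\Delta_{X_i}(-t)-\frac12\int\big(\Delta_\xi(\theta)+\Delta_\xi(-\theta)\big)\,dP(\xi).$$

Let $\hat f$ maximize $U$, and let $g(\xi)=\mathbb E\hat f(\xi)$. Then $0\le g\le1$ and $Pg\ge p$. The function $\Delta_\xi$ is convex and non-decreasing, vanishes at $0$, and satisfies $\Delta_\xi(w)\ge wg(\xi)$. We may therefore write

$$\Delta_\xi(-t)=-tz(\xi),\qquad0\le z\le g.$$

As $\theta\ge t$, convexity gives $\Delta_\xi(-\theta)\ge-\theta z(\xi)$. Hence

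$$\tfrac12\big(\Delta_\xi(\theta)+\Delta_\xi(-\theta)\big)\ge\tfrac\theta2\big(g(\xi)-z(\xi)\big)\ge\gamma\beta\big(g(\xi)-z(\xi)\big).$$

Now use $e^{-tz}\le1-\beta z$ for $z\in[0,1]$, and $\log w\le\gamma w-1-\log\gamma$ for $w>0$. We obtain

$$\begin{aligned}\log\mathbb E\big[e^{V_i-V_{i-1}}\mid X_1,\dots,X_{i-1}\big]&\le\gamma(1-\beta Pz)-1-\log\gamma-\gamma\beta(Pg-Pz)\\&\le\gamma(1-\beta p)-1-\log\gamma.\end{aligned}$$

Applying this for $i=n,\dots,1$ proves the lemma. □

For signed classes and for empirical averages we shall also use a simple form of peeling.

**Lemma 3.** *Let $Z(p)$, $p\ge0$, be a non-decreasing random function, and let $A,\lambda,\mu>0$. Suppose that $\mathbb P[Z(p)>\lambda p+c+Ax]\le e^{-x}$ for all $p,x>0$. Then, with probability at least $1-e^{-x}$,*

$$Z(p)\le(\lambda+\mu)p+c+A(x+1+\lambda/\mu)\qquad\text{for all }p\ge0.$$

*Proof.* Apply the assumption at $p_j=jA/\mu$ with $x+j$ in place of $x$, for $j\ge1$. Outside an event of probability $\sum_je^{-x-j}\le e^{-x}$, we have $Z(p_j)\le(\lambda+\mu)p_j+c+Ax$ for all $j$. For each $p\geq 0$ there is a $j$ with $p\le p_j\le p+A/\mu$. □

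## 5 Bounds with Global Averages

### 5.1 A Relative Entropy Inequality

**Theorem 1.** *Let $\mathcal F$ map into $[0,1]$. Suppose that $Pf\ge p$ for all $f\in\mathcal F$ and that $\mathbb E\sup_fR_nf\le m$. Then, for every $q\in[0,1]$,*

$$\mathbb P\Big[\inf_{f\in\mathcal F}P_nf\le q\Big]\le e^{-nJ(p,q,m)}.$$

*Proof.* We may assume $p-q>2m$. By increasing $q$, decreasing $p$ and using lower semicontinuity, we may also assume $q>0$ and $p<1$.

Let $(u,v)$ attain the minimum in $J$, and put $a=q+v$, $b=p-2u$. Then $0<a<b<1$. Choose

$$e^t=\frac{b(1-a)}{a(1-b)},\qquad\gamma=\frac{1-a}{1-b}.$$

Direct computation gives

$$\gamma(1-\beta b)=1,\qquad\partial_a\mathrm{kl}(a,b)=-t,\qquad\partial_b\mathrm{kl}(a,b)=\gamma\beta.$$

By the first order condition, $(u,v)$ maximizes the linear function $tv+2\gamma\beta u$ on the segment $u,v\ge0$, $u+v=m$. That is, $tv+2\gamma\beta u=\theta m$.

By Markov's inequality and Lemma 2, $n^{-1}$ times the logarithm of the probability is at most

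$$\begin{aligned}tq+\theta m+\gamma(1-\beta p)-1-\log\gamma&=ta+\gamma(1-\beta b)-1-\log\gamma\\&=ta-\log\gamma=-\mathrm{kl}(a,b).\end{aligned}$$

□

Applying the theorem to the functions $1-f$ gives the corresponding bound for upper deviations.

### 5.2 The Extremal Classes

The variables $u$ and $v$ describe two ways to overfit. A class can erase all observations in a fixed region of measure $2u$, at a Rademacher cost of $u$. It can also erase $nv$ observations of its choice, at a cost of $v$.

**Theorem 2.** *Let $p\in[1/n,1]$, $q\in[0,1]$ and $m\ge0$, and let $P$ be uniform on $[0,1]$. There is a class of indicator functions, all of mean $p$, such that*

$$\mathbb E\sup_f|R_nf|<m+6\sqrt{p/n},\qquad\mathbb P\Big[\min_fP_nf\le q\Big]\ge\frac14e^{-nJ(p,q,m)}.$$

*Proof.* Let $(u,v)$ attain the minimum in $J$, and put

$$b=(p-2u)\vee0,\qquad D=nv+2+2\sqrt{np}.$$

Take all functions $1_{[0,p]\setminus A}$, where $A\subset[0,p]$ is finite and $|A\cap[0,b]|\le D$.

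We have $\mathbb E|R_n1_{[0,p]}|\le\sqrt{p/n}$. Erasing points of $(b,p]$ changes $nR_nf$ by at most the larger of the numbers of positive and negative signs in that interval. This maximum has mean at most $nu+\frac12\sqrt{np}$. Erasing points of $[0,b]$ changes $nR_nf$ by at most $D$. Since $np\ge1$, the Rademacher average is at most $m+5.5\sqrt{p/n}$.

Let $N$ be the number of observations in $[0,b]$, and let $k=\lceil n(q+v)\rceil$. On the event $E=\{N\le k+2\sqrt{np}\}$ we have $N\le nq+\lfloor D\rfloor$, so some $f$ has $P_nf\le q$. If $k\ge nb$, Chebyshev's inequality gives $\mathbb P[E]\ge3/4$.

Suppose $k<nb$. We may assume $b<1$, since otherwise $J=\infty$. Let $N'$ be binomial with parameters $n$ and $k/n$. Its median is $k$ [8], so Chebyshev's inequality gives

$$\mathbb P\big[k\le N'\le k+2\sqrt{np}\big]\ge1/4.$$

The likelihood ratio of $N$ to $N'$ is increasing. Hence, for $j\ge k$,

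$$\mathbb P[N=j]\ge e^{-n\,\mathrm{kl}(k/n,\,b)}\,\mathbb P[N'=j]\ge e^{-nJ(p,q,m)}\,\mathbb P[N'=j].$$

Summing over $k\le j\le k+2\sqrt{np}$ finishes the proof. □

This class, like the examples below, is uncountable. To make it finite, let $A$ be a union of at most $n$ cells of a fine partition, and count cells in place of points. The means and Rademacher averages then change by arbitrarily small amounts.

The construction also shows why the usual route falls short. After symmetrization, one retains only the information $\mathbb E\sup_f(Pf-P_nf)\le2m$. The class which erases any $\lfloor2nm\rfloor$ points from $[0,p]$ satisfies this, and its large deviation exponent is $\mathrm{kl}(q+2m,p)$. By (3), $\mathrm{kl}(b-\delta,b)$ increases with $\delta$ and decreases with $b\le1/2$. So this exponent is strictly smaller than $J(p,q,m)$ whenever $p\le1/2$ and $0<2m<p-q$.

## 6 Bounds with Local Averages

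### 6.1 Nonnegative Classes

**Theorem 3.** *Let $\mathcal F$ map into $[0,1]$ and satisfy (1). Let $x>0$ and $0<\varepsilon\le1$.*

*(a) With probability at least $1-e^{-x}$, for all $f\in\mathcal F$ and all $K>1$ simultaneously,*

$$Pf\le\frac K{K-1}P_nf+(1+\varepsilon)\,\rho_K\Big(r_0,\ \frac{x+\log\big(3\varepsilon^{-1}\log(e/r_0)\big)}n\Big).$$

*(b) For each $K>1$, with probability at least $1-e^{-x}$, for all $f\in\mathcal F$,*

$$Pf\le\frac K{K-1}P_nf+(1+\varepsilon)\,c_K\Big(\sqrt{r_0}+\sqrt{\frac{x+\log(9/\varepsilon)}{2n}}\Big)^2.$$

*Proof.* Put $\lambda=\sqrt{1+\varepsilon}$, so that $\log\lambda\ge\varepsilon/3$. We normalize by $Pf$ as in [2], but on thin shells:

$$\mathcal G_p=\Big\{\frac p{Pf}f:\ f\in\mathcal F,\ p\le Pf<\lambda p\Big\}.$$

These functions map into $[0,1]$ and have mean $p$. If $\lambda p\ge r_0$ and $\mathcal G_p$ is not empty, then by (1), Theorem 1 applies to $\mathcal G_p$ with $m=\sqrt{\lambda pr_0}$.

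(a) Let $y$ be the second argument of $\rho_K$ in the statement. Functions with $Pf<r_0$ satisfy the bound by Lemma 1. The others lie in the shells $p=r_0\lambda^j\le1$, $j\ge0$. There are at most $3\varepsilon^{-1}\log(e/r_0)$ such shells.

For each of them, let $q_p$ be the smallest $q$ with $J(p,q,\sqrt{\lambda pr_0})\le y$. Letting $q$ increase to $q_p$ in Theorem 1 gives $\mathbb P[\inf_{\mathcal G_p}P_ng<q_p]\le e^{-ny}$. By the union bound, with probability at least $1-e^{-x}$, every shell, every $g\in\mathcal G_p$ and every $K$ satisfy

$$p-\kappa P_ng\le p-\kappa q_p\le\rho_K(\lambda r_0,y)\le\lambda\rho_K(r_0,y).$$

Multiplying by $Pf/p<\lambda$ proves (a).

(b) Since $P_nf\ge0$, it suffices to treat $K\ge2$. Put

$$y=\frac{x+\log(9/\varepsilon)}n,\qquad s=\lambda\big(\sqrt{r_0}+\sqrt{y/2}\big),\qquad h=\tfrac12\log\lambda\ge\frac\varepsilon6.$$

Index the shells by $w\in h\mathbb Z$ through $\lambda p=K^2s^2e^{2w}$. A function violating the bound has $Pf>r_0$ and $Pf-P_nf>Pf/K+Ks^2$. Its normalized version $g\in\mathcal G_p$ therefore satisfies

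$$0\le P_ng<q:=p-\frac pK\big(1+e^{-2w}\big).$$

For this $q$,

$$\frac{p-q-2m}{\sqrt p}=\frac{2s\cosh w}{\sqrt\lambda}-2\sqrt{\lambda r_0}\ge\sqrt{2y}\,\cosh w.$$

By (4), $J(p,q,m)\ge y(1+w^2)$. Since $ny\ge\log9$, Theorem 1 bounds the probability of a violation by

$$\sum_{w\in h\mathbb Z}e^{-ny(1+w^2)}\le e^{-ny}\Big(1+\frac1h\sqrt{\frac\pi{ny}}\Big)\le\frac9\varepsilon e^{-ny}=e^{-x}.$$

□

Let $\rho^*_n(K,r_0,x)$ be the best remainder in (2). That is, it is the infimum of the numbers $\delta$ with the following property: for every $P$ and every $[0,1]$-valued class satisfying (1), with probability at least $1-e^{-x}$, all $f$ satisfy $Pf\le\kappa P_nf+\delta$.

**Theorem 4.** *If $nr_0\ge49$ and $x\ge2$, then*

$$\rho^*_n(K,r_0,x)\ge\rho_K\Big(\big(\sqrt{r_0}-6/\sqrt n\big)^2,\ \frac{x-2}n\Big).$$

*Consequently, if $n\to\infty$ and $nr_0/\log\log n\to\infty$, then*

$$\sup_{K>1,\ x\ge2}\left|\frac{\rho^*_n(K,r_0,x)}{\rho_K(r_0,x/n)}-1\right|\longrightarrow0.$$

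*Proof.* Put $r=(\sqrt{r_0}-6/\sqrt n)^2$, and let $(p,q)$ attain $\rho_K(r,(x-2)/n)$. By Lemma 1, $p\ge r\ge1/n$.

Take the class of Theorem 2 with $m=\sqrt{pr}$. All its members have mean $p$, and its Rademacher average is less than $\sqrt{pr_0}$, so (1) holds. With probability at least $\frac14e^{2-x}>e^{-x}$, some member has $Pf-\kappa P_nf\ge p-\kappa q$. This proves the first claim.

Now fix $\varepsilon\in(0,1]$. For large $n$ we have

$$r_0\le(1+\varepsilon)r,\qquad2\le\varepsilon^3nr,\qquad\log\big(3\varepsilon^{-1}\log(e/r_0)\big)\le\varepsilon^3nr_0.$$

The first claim, Theorem 3(a), and parts 1 and 4 of Lemma 1 then place the ratio between $(1+\varepsilon)^{-3}$ and $(1+\varepsilon)^3$. □

Together with part 3 of Lemma 1, this shows that the coefficient $c_K$ cannot be lowered.

### 6.2 Signed Classes

If only the coefficient of $r_0$ is sought, Bousquet's inequality and Lemma 3 are enough.

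**Theorem 5.** *Let $\mathcal F$ map into $[-1,1]$, with $Pf^2\le BPf$ for all $f$. Suppose that $\mathbb E\sup_{Pf^2\le r}|R_nf|\le\sqrt{rr_0}$ for $r\ge r_0$. For $K>1$, $x>0$ and $0<\varepsilon<1/2$, with probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy*

$$Pf\le\frac K{K-1}\Big(P_nf+\frac{(1+\varepsilon)^2}{1-2\varepsilon}(BK\vee2)\,r_0+\frac{(BK+5)(x+1/\varepsilon)}{2\varepsilon n}\Big).$$

*For any $B\ge1$ and $K>1$, the factor $BK\vee2$ cannot be reduced.*

*Proof.* Let $Z(p)=\sup_{Pf\le p}|Pf-P_nf|$. By symmetrization, $\mathbb EZ(p)\le2(r_0\vee\sqrt{Bpr_0})$. The functions involved have variance at most $Bp$ and satisfy $|f-Pf|\le2$. So Bousquet's inequality [5] gives, with probability at least $1-e^{-x}$,

$$\begin{aligned}Z(p)&\le\mathbb EZ(p)+\sqrt{\frac{2x(Bp+4\mathbb EZ(p))}n}+\frac{2x}{3n}\\&\le(1+\varepsilon)\mathbb EZ(p)+\frac{\varepsilon p}K+\frac{(BK+5)x}{2\varepsilon n}.\end{aligned}$$

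Moreover,

$$(1+\varepsilon)\mathbb EZ(p)\le\frac{(1-2\varepsilon)p}K+\frac{(1+\varepsilon)^2}{1-2\varepsilon}(BK\vee2)r_0.$$

Apply Lemma 3 with $\lambda=(1-\varepsilon)/K$ and $\mu=\varepsilon/K$, take $p=Pf$, and rearrange.

For optimality, fix small numbers $r<r_0$, put $p=BK^2r$, and let $P$ be uniform on $[0,1]$. Let $g$ equal $\pm1$ on disjoint intervals of lengths $(B\pm1)p/2$, and $0$ elsewhere. Let $C$ be a further disjoint interval, of length $2BKr$. Consider the functions $g-1_A$, with $A\subset C$ finite. They have $Pf=p$ and $Pf^2=Bp$.

As $n\to\infty$, their Rademacher average tends to $BKr<\sqrt{Bpr_0}$, so the hypotheses hold for large $n$. On the other hand, $\sup_f((1-1/K)Pf-P_nf)$ tends to $BKr$ almost surely. Taking instead $g=0$ and $P(C)=2r$ gives the limit $2r$. Now let $r$ increase to $r_0$. □

This example also shows that the coefficient $300K$ printed in [2, Theorem 4] needs correction when $B$ is large or $K$ is close to $1$.

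### 6.3 Bounds Computed from the Sample

We now allow the sign vector $\sigma$ to have any law with $\mathbb E\sigma_i=0$ for all $i$, independently of the sample. For $0<\eta<1$ and $\alpha>0$, define

$$\hat O(\eta)=\mathbb E_\sigma\sup_{f\in\mathcal F}\big(R_nf-\eta P_nf\big),\qquad\Lambda_\alpha(f)=-\frac1\alpha\log Pe^{-\alpha f}.$$

The first quantity is an offset average in the sense of [13, 18]. The second is the exponential form of the risk used in [17]. In the next proof, part of the sample serves as a ghost sample for the rest. A related split underlies the maximum discrepancy penalty of [1].

**Theorem 6.** *For any class $\mathcal F$, with probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy*

$$\Lambda_\alpha(f)\le\frac{1+\eta}{1-\eta}P_nf+\frac2{1-\eta}\hat O(\eta)+\frac{2x}{\alpha n}.$$

*Proof.* It suffices to prove the bound for $f$ in a finite subclass $\mathcal F'$ on which $\Lambda_\alpha$ is finite. Put $t=\alpha(1+\eta)/(1-\eta)$.

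For a fixed $\sigma$, let $n_+$ be the number of positive signs, and let $S_\pm(f)$ be the sum of $f(X_i)$ over the indices with $\sigma_i=\pm1$. Define

$$A_\sigma=\max_{f\in\mathcal F'}\big(\alpha n_+\Lambda_\alpha(f)-tS_-(f)\big),\qquad D_\sigma=\sup_{f\in\mathcal F}\big(\alpha S_+(f)-tS_-(f)\big).$$

Choose a maximizer $\hat f$ in $A_\sigma$ that depends only on the observations with negative sign. Then

$$A_\sigma-D_\sigma\le\alpha n_+\Lambda_\alpha(\hat f)-\alpha S_+(\hat f).$$

Given those observations, the exponential of the right side has mean $1$. Thus $\mathbb Ee^{A_\sigma-D_\sigma}\le1$ for every $\sigma$. By Jensen's and Markov's inequalities, $\mathbb E_\sigma A_\sigma\le\mathbb E_\sigma D_\sigma+x$ with probability at least $1-e^{-x}$. The claim follows because

$$\mathbb E_\sigma A_\sigma\ge\frac n2\max_{f\in\mathcal F'}\big(\alpha\Lambda_\alpha(f)-tP_nf\big),\qquad\mathbb E_\sigma D_\sigma=\frac{n\alpha}{1-\eta}\hat O(\eta).$$

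□

**Corollary 1.** *Suppose that $f\ge-1$ and $Pf^2\le BPf<\infty$ for all $f\in\mathcal F$, where $B\ge1$. Let $K>1$, $0<\varepsilon<1$ and $\eta=(1-\varepsilon)/(2K-1-\varepsilon)$. With probability at least $1-e^{-x}$, all $f\in\mathcal F$ satisfy*

$$Pf\le\frac K{K-1}P_nf+\frac K{K-\varepsilon}\Big(\frac{2K-1-\varepsilon}{K-1}\hat O(\eta)+\frac{2BKx}{\varepsilon n}\Big).$$

*Proof.* Take $\alpha=\varepsilon/(BK)$ in Theorem 6. Since $e^{-w}\le1-w+w^2$ for $w\ge-1$, we have $\Lambda_\alpha(f)\ge(1-\varepsilon/K)Pf$. □

The next lemma translates this into the language of empirical fixed points.

**Lemma 4.** *Let $\mathcal F$ map into $[0,1]$ and let the signs be independent. Suppose that $\mathbb E_\sigma\sup_{P_nf\le r}|R_nf|\le\sqrt{r\hat r}$ for all $r\ge\hat r$. Then, for $0<\varepsilon<1/2$,*

$$\hat O(\eta)\le\frac{\hat r}{4(1-2\varepsilon)\eta}+\frac3{\varepsilon^2\eta n}.$$

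*Proof.* Let $Z(p)=\sup_{P_nf\le p}|R_nf|$. Since $Z(p)\le p$, the bound $\mathbb E_\sigma Z(p)\le\sqrt{p\hat r}$ holds for all $p$.

A convex $L$-Lipschitz function of independent signs exceeds its mean by more than $L\sqrt{8x}$ with probability at most $e^{-x}$ [4, Theorem 6.10]. Here $L=\sqrt{p/n}$. So with probability at least $1-e^{-x}$,

$$Z(p)\le\sqrt{p\hat r}+\sqrt{\frac{8px}n}\le(1-\varepsilon)\eta p+\frac{\hat r}{4(1-2\varepsilon)\eta}+\frac{2x}{\varepsilon\eta n}.$$

Apply Lemma 3 with $\mu=\varepsilon\eta$ and integrate the resulting tail bound. □

As $\varepsilon\to0$, the coefficient of $\hat r$ given by Corollary 1 and Lemma 4 tends to

$$\hat c_K=K+\frac1{4(K-1)}.$$

For comparison, inserting the bound $\sqrt{r\hat r}$ into [3, Theorem 4.1] gives the coefficient $4800K$.

The value $\hat c_K$ is optimal for $K\ge3/2$. To see this, fix a small $r$, and put $u=(K-\frac12)r$ and $b=u^2/r-u\ge0$. Under the uniform law, take the functions $1_{[0,b+2u]\setminus A}$, with $A\subset(b,b+2u]$ finite. Almost surely, uniformly in $s$, their empirical local average at radius $s$ is at most

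$$\min\big(u,(s-b)\vee0\big)+o(1)\le\sqrt{sr}+o(1).$$

So any $\hat r>r$ is eventually admissible. Meanwhile, $\sup_f(Pf-\kappa P_nf)$ tends to $b+2u-\kappa b=\hat c_Kr$.

### 6.4 Applications

**Excess risk.** Let $f_n$ minimize $P_nf$ over a loss class $\mathcal F$, and fix $f^*\in\mathcal F$. Apply Theorem 6 to $\mathcal F-f^*$. Since $\mathbb E_\sigma R_nf^*=0$, its offset average equals $\hat E+\eta P_n(f^*-f_n)$, where

$$\hat E=\mathbb E_\sigma\sup_{f\in\mathcal F}\big(R_nf-\eta P_n(f-f_n)\big).$$

The remaining empirical terms add up to $P_n(f_n-f^*)\le0$. Hence, with probability at least $1-e^{-x}$,

$$\Lambda_\alpha(f_n-f^*)\le\frac{2\hat E}{1-\eta}+\frac{2x}{\alpha n}.$$

The right side does not involve $f^*$, and the losses may be unbounded. For example, take the logarithmic loss on a model of positive densities containing the true density $p^*$, and let $\alpha=1/2$. The left side is then at least $\int(\sqrt{p_n}-\sqrt{p^*})^2$, where $p_n$ is the maximum likelihood estimate.

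**Computation.** The last section of [2] asks whether empirical local bounds can be computed efficiently, given that they require a weighted minimization for many radii, sign vectors and Lagrange multipliers. For a class $\mathcal G$ of $\{-1,1\}$-valued classifiers and the discrete loss $\ell$,

$$\sup_f(R_nf-\eta P_nf)=\frac{(1-\eta)n_+}n-\inf_{g\in\mathcal G}\frac1n\sum_{i=1}^n(1-\eta\sigma_i)\,\ell\big(g(x_i),-\sigma_iy_i\big).$$

Draw one vector $\sigma^0$ of independent signs, and use the uniform law on $\{\sigma^0,-\sigma^0\}$ in Theorem 6. The bound is valid conditionally on $\sigma^0$, and its average over $\sigma^0$ is the bound for independent signs. Evaluating it takes two weighted empirical minimizations, with weights known in advance.

## References

1. P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 85–113, 2002.
2. P. L. Bartlett, O. Bousquet and S. Mendelson. Localized Rademacher complexities. *Proceedings of COLT*, 2002.
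3. P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 1497–1537, 2005.
4. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris*, Ser. I, 334, 495–500, 2002.
6. N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. *Proceedings of NIPS*, 2011.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30, 1963.
8. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 13–18, 1980.
9. V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
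10. V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2593–2656, 2006.
11. V. Koltchinskii and D. Panchenko. Rademacher processes and bounding the risk of function learning. In *High Dimensional Probability II*, 443–459, 2000.
12. L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.
13. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *Proceedings of COLT*, 2015.
14. P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, IX, 245–303, 2000.
15. L. Oneto, A. Ghio, S. Ridella and D. Anguita. Local Rademacher complexity: sharper risk bounds with and without unlabeled samples. *Neural Networks*, 65, 115–125, 2015.
16. A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *Proceedings of NIPS*, 2012.
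17. T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52, 1307–1321, 2006.
18. N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.
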